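\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kn}{\mathrm{Kn}}

\begin{document}
\sloppy
\title{Interactive Coded Computing of Arbitrary Boolean Functions on Large Datasets with Constant Communication per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset of $T$ samples of $m$ bits is stored on $N=K+2b$ workers, of which $b$ may be Byzantine. A master later asks for the value of a Boolean function on every sample. Each worker must store at least $Tm/K$ bits, and at this storage the known schemes for a general function communicate as much as the dataset itself. We show that if $T\ge 2^m$, then an interactive randomized scheme with nonlinear encoding evaluates \emph{every} Boolean function with $O(1)$ bits of communication per sample, using $1+\epsilon$ times the minimum storage. The constant depends only on $\epsilon$ and a lower bound on $K/N$. We assume that $m$ is large and that $N\le 2^{c_0m}$ for a small constant $c_0$, and we do not bound local computation. The scheme represents the order of the samples by permutations and protects them with a nearly MDS code over the symmetric group.

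We also prove two outer bounds, both for interactive randomized schemes. Suppose that $b/N$ is a constant in $(0,1/3)$ and $N$ is large enough. If $T\le 2^{\tau m}$ with $\tau<1$, and $\epsilon$ is small compared with $1-\tau$, then every encoding needs $\Omega((1-\tau)m)$ bits per sample. Our scheme matches this order at $T=2^{\tau m}$. Encodings that are linear over $\F_2$ need $\Omega(m)$ bits per sample for every $T$, even with any fixed storage overhead.
\end{abstract}

\begin{IEEEkeywords}
Boolean function, coded computing, Byzantine workers, non-commutative codes, communication complexity
\end{IEEEkeywords}

\section{Introduction}

Erasure coding protects a distributed dataset at a small cost in storage, but it makes computation on the data difficult. When the holder of a sample fails or lies, no other worker knows that sample. Coded computing seeks to obtain the desired function value without reassembling the sample.

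Lagrange Coded Computing (LCC) \cite{lcc} does this for polynomials. If each of $N$ workers stores a $1/K$ fraction of the data, LCC tolerates $\lfloor (N-(K-1)\deg f-1)/2\rfloor$ Byzantine workers. A Boolean function $f:\{0,1\}^m\to\{0,1\}$ typically has degree close to $m$, so this guarantee is often empty. Yang and Avestimehr \cite{ya} reached the security threshold $\lfloor (N-K)/2\rfloor$ of an MDS code by expressing $f$ through linear threshold functions. Their workers return one number for each monomial of $f$, or for each point of its support, and either count can be exponential in $m$. They asked which scheme attains the optimal threshold with a low decoding cost.

For a general function, the best available answer has been to download and decode the dataset. This moves $\Theta(m)$ bits for each bit of output, and it appears unavoidable, since a general function has no algebraic structure for a code to use. However, every function respects one operation: if the samples are permuted, then the outputs are permuted in the same way. We show that this is enough when the dataset is large.

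\subsection{Main Contributions}

We consider a dataset of $T$ samples, allow nonlinear encoding and several rounds, and count all bits exchanged between the master and the workers. Write $N=K+2b$.

Our main result is Theorem~\ref{thm:main}. Fix $\epsilon>0$, and let $K=\Omega(N)$, $T\ge K$, $m$ be large, and $N\le 2^{c_0m}$. The proposed \emph{verified coded permutation} scheme stores $(1+\epsilon)Tm/K$ bits per worker and tolerates $b$ Byzantine workers with error probability at most $2^{-m}$. For every Boolean function it communicates at most
\begin{equation}\label{eq:intro}
O(1)+\frac{2N}{K}(m-\log T)^+
\end{equation}
bits per sample. For $T\ge 2^m$, this is a constant independent of $m$, $N$ and $f$. The master keeps no secret, and no cryptographic assumption is used. A simpler \emph{coded permutation} scheme is deterministic and has zero error, with a constant that depends on $N$.

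The idea is to sort the data. For $T\ge2^m$, the sorted list takes $O(1)$ bits per sample, so nearly all of the information lies in the permutation that restores the original order. A permutation of $B$ items takes about $B\log B$ bits to store, but its holder can apply it to a bit vector with only $2B$ bits of communication. We store products of permutations as parities. A missing permutation is then applied, without being reconstructed, by passing a bit vector through the holders of its factors. The required code is given in Theorem~\ref{thm:word}. It works over every group, is nearly MDS, and recovers an average message symbol as a product of $O(1)$ stored symbols.

Two outer bounds explain the hypotheses.
\begin{itemize}
\item \emph{The dataset must be large} (Theorem~\ref{thm:general}). Let $\delta K\le b\le(1-\delta)K-1$, let $T\le2^{\tau m}$ with $\tau<1$, and let $\epsilon$ be a small multiple of $1-\tau$. Then every scheme, with any encoding and any number of rounds, needs $\Omega((1-\tau)m)$ bits per sample. Thus \eqref{eq:intro} has the optimal order in this range.
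\item \emph{The encoding cannot be linear over $\F_2$} (Theorem~\ref{thm:linear}). If a linear encoding has total storage $\rho Tm$ with $\rho\le b/4$, it needs at least $m\,2^{-O(\rho N/b)}-2$ bits per sample, however large $T$ is.
\end{itemize}
Table~\ref{tab} compares the results.

\begin{table*}[t]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
 & \textbf{Security threshold} & \textbf{Communication per sample} & \textbf{Setting}\\ \hline
LCC \cite{lcc} & $\lfloor (N-(K-1)\deg f-1)/2\rfloor$ & $O(1)$ field elements & one round\\ \hline
Coded ANF, DNF \cite{ya} & $(N-K)/2$ & $O(r(f))$, $O(w(f))$ real numbers & one round\\ \hline
Downloading the data & $(N-K)/2$ & $\Theta(m)$ bits & one round\\ \hline
Theorem~\ref{thm:main} & $(N-K)/2$ & $O(1+(m-\log T)^+)$ bits & interactive, storage factor $1+\epsilon$\\ \hline
Theorem~\ref{thm:general} & $(N-K)/2$ & $\Omega((1-\tau)m)$ bits & any encoding, $T\le2^{\tau m}$, small $\epsilon$\\ \hline
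Theorem~\ref{thm:linear} & $(N-K)/2$ & $\Omega(m)$ bits & $\F_2$-linear, fixed overhead, any $T$\\ \hline
\end{tabular}
\caption{Comparison for fixed $b/N\in(0,1/3)$ and large $N\le2^{c_0m}$. Here $r(f)$ is the number of monomials of $f$ and $w(f)$ is the size of its support.}
\label{tab}
\end{table*}

\subsection{Related Prior Work}

\emph{Computing on coded data.} Cross subspace alignment codes \cite{csa} extend LCC and trade storage for resilience. To tolerate a constant fraction of faults, they use total storage proportional to the degree. Shutty and Wootters \cite{sw} evaluate linear functions of Reed--Solomon encoded data with low bandwidth. Blackwell and Wootters \cite{bw} show that for a full-length Reed--Solomon code of dimension two in odd characteristic, the product of the message symbols already requires nearly a full download. Theorem~\ref{thm:general} concerns typical functions and holds for every code of nearly minimum storage. Interaction has been used against Byzantine workers in gradient coding with replicated data \cite{hmyb}.

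\emph{Codes over groups.} The work closest to Theorem~\ref{thm:word} is that of Chapman, Dinur and Lubotzky \cite{cdl}; see also \cite{bl}. They adapt Spielman's construction \cite{spielman} to obtain codes of constant rate and distance over free groups. We need two further properties, a nearly optimal rate and short recovery words. Our code combines Spielman's cascade, the distribution technique of Alon, Edmonds and Luby \cite{ael}, and zigzag-decodable codes \cite{zigzag}. Local recovery of the entries of a stored permutation, which is a different problem, is studied in \cite{rym}.

\emph{Other tools.} Applying a shared permutation one factor at a time is familiar from oblivious shuffling \cite{lwz}. Our verification step uses the polynomial check of Aaronson and Wigderson \cite{aw} and row sampling as in proofs of proximity \cite{rvw}. The outer bounds use the discrepancy method \cite{bns} and the removal of predictable coordinates as in \cite{glmwz}. The spectral step in Theorem~\ref{thm:general} is inspired by matrix bounds for two-query locally decodable codes \cite{brdw}.

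\textbf{Notation.} Logarithms are binary, $[n]=\{1,\dots,n\}$, and $x^+=\max\{x,0\}$. The symmetric group on $[B]$ is $S_B$, with composition as its product. A vector is a function of its index, so $v\circ\pi$ is the vector $v$ rearranged by $\pi$.

\section{System Model}

There are $N=K+2b$ workers, where $K,b\ge1$. The dataset is $X=(X_1,\dots,X_T)$ with $X_k\in\{0,1\}^m$. Worker $n$ stores a \emph{share} $g_n(X)\in\{0,1\}^s$. The encoding functions $g_n$ are arbitrary, but they are fixed before the function to be computed is chosen. The master retains nothing about $X$.

A function $f:\{0,1\}^m\to\{0,1\}$ is then announced. The master exchanges messages with the workers over separate links and may toss coins. It decides who replies next and how long the reply is, and it reads a missing reply as zeros. An honest reply is determined by $f$, the worker's share, and the messages that worker has received. Up to $b$ workers are controlled by a computationally unbounded adversary who knows $X$ and all past messages and coins.

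\begin{definition}[Security and Cost]
A scheme is \emph{$b$-secure} if, for every $f$, $X$ and adversary, the master outputs $(f(X_1),\dots,f(X_T))$ with probability at least $2/3$. Its \emph{cost} $D(f)$ is the worst-case number of bits sent in both directions, divided by $T$.
\end{definition}

The outer bound of \cite{ya} takes the following form in this model.

\begin{lemma}\label{lem:singleton}
In a $b$-secure scheme, any $K$ shares determine $X$. In particular, $s\ge Tm/K$.
\end{lemma}
\begin{proof}
Suppose that $X\ne X'$ agree on $K$ shares, and choose $f$ whose output vectors on $X$ and $X'$ differ. Let $b$ of the other workers act on their shares of $X$, and let the remaining $b$ act on their shares of $X'$. This execution is admissible for both datasets. It fails with probability at least $1/2$ for one of them.
\end{proof}

Our schemes have $s\le(1+\epsilon)Tm/K$. They use the following assumptions, where $\epsilon,\kappa\in(0,1)$ are fixed:
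\begin{equation}\label{eq:assume}
K\ge\kappa N,\quad T\ge K,\quad m\ge m_0,\quad N\le2^{c_0m}.
\end{equation}
The constants $m_0$ and $c_0>0$, and all constants written as $C$ or $O(\cdot)$ in Sections~\ref{sec:word}--\ref{sec:two}, depend only on $\epsilon$ and $\kappa$.

\begin{remark}
The model of \cite{ya} has $T=K$, linear encoding and one round, and it counts arithmetic operations. We count communicated bits. Our outer bounds charge only the bits received by the master, so they also bound its decoding work from below. Our achievability results concern storage and communication only.
\end{remark}

\section{Erasure Codes over Arbitrary Groups}\label{sec:word}

A \emph{word code} gives each worker a list of words in the free group on $x_1,\dots,x_q$. To encode $q$ elements of a group, we substitute them for the $x_i$. Every identity between words remains true after this substitution.

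For a set $\mathcal K$ of workers, let $|x|_{\mathcal K}$ be the least number of factors in an expression of $x$ as a product of words held by $\mathcal K$ and their inverses. It is infinite if there is no such expression.

\begin{theorem}\label{thm:word}
For all $N\ge K\ge\kappa N$ there is a word code with $N\le q\le CN^3$ in which each worker holds at most $(1+\epsilon)q/K$ words and, for every set $\mathcal K$ of $K$ workers,
\begin{equation}\label{eq:short}
\sum_{i=1}^q|x_i|_{\mathcal K}\le Cq .
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma\le1/4$ be the reciprocal of an integer, small enough that
\begin{equation}\label{eq:gamma}
\frac{(1+\gamma)^2}{(1-\gamma)(1-2\gamma)}+\gamma\le1+\epsilon ,
\end{equation}
and let $\alpha=2^{-28}\gamma^2$. For every large $n$ with $\gamma n$ integral, there is a simple bipartite graph with $n$ left vertices of degree $16$ and $\gamma n$ right vertices, in which each left set $E$ with $|E|\le\alpha n$ has at least $14|E|$ neighbors. Indeed, random neighborhoods violate this for some set of size $e\le\alpha n$ with probability at most $\binom ne2^{16e}(16e/\gamma n)^{2e}\le4^{-e}$.

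\emph{1) Inner code.} Let $N_0$ be a large constant, and set $K_0=\lfloor(1-\gamma)N_0K/N\rfloor$ and $\ell=N_0^2/\gamma$. Then $K_0\ge(1-2\gamma)N_0K/N$. A \emph{batch} consists of $K_0\ell$ symbols $z_{k,i}$, where $0\le k<K_0$ and $i\in[\ell]$. Put $z_{k,i}=1$ for $i\notin[\ell]$. The batch is encoded into $N_0$ \emph{packets}. Packet $\nu\in\{0,\dots,N_0-1\}$ consists of the words
\[
z_{0,j}\,z_{1,j-\nu}\cdots z_{K_0-1,\,j-(K_0-1)\nu},\qquad j\in[(1+\gamma)\ell].
\]

Any $K_0$ packets recover the batch. To see this, let $E$ be the nonempty set of positions $(k,i)$ not yet recovered. The lower boundary of the convex hull of $E$ has at most $K_0-1$ edges. Hence for some available $\nu$ no edge has slope $-\nu$, and $i+\nu k$ has a unique minimizer on $E$. The corresponding word of packet $\nu$ contains exactly one unknown symbol, and we solve for it. Since the batch has bounded size, each symbol is in the end a product of at most $C_0=O(1)$ packet words and their inverses.

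\emph{2) Levels.} Let $h$ be least with $\gamma^h\le\gamma/N$. For a large integer constant $C_1$, set $n_h=C_1N^2K_0\ell$ and $n_j=\gamma^{j-h}n_h$. Let $q=n_0$, so that $N\le q=O(N^3)$.

Level $0$ consists of $x_1,\dots,x_q$. For $j<h$, take the graph above with the $n_j$ symbols of level $j$ on the left. Each right vertex gives a symbol of level $j+1$, called a \emph{check}. It is the product of its neighbors in a fixed order.

\emph{3) Placement.} Every worker stores all of level $h$. Each level $j<h$ is divided into $u_j=n_j/(K_0\ell)\ge C_1N^2$ batches, and each packet is given to an independent uniformly random worker.

Fix $\mathcal K$. A batch is \emph{lost} if $\mathcal K$ receives fewer than $K_0$ of its packets. This has probability at most $\exp(-\gamma^2\kappa N_0/2)\le\alpha/2$. Therefore more than $\alpha u_j$ batches of level $j$ are lost with probability at most $\exp(-\alpha^2u_j/2)$. Also, a given worker receives more than $(1+\gamma)u_jN_0/N$ packets of level $j$ with probability at most $\exp(-\gamma^2u_jN_0/(3N))$. For large $C_1$, a union bound over the levels, the workers and the at most $2^N$ sets $\mathcal K$ gives a placement in which none of these events occurs.

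A worker then holds at most
\[
\sum_{j<h}\frac{(1+\gamma)^2n_jN_0}{K_0N}+n_h
\]
words. By \eqref{eq:gamma}, this is at most $(1+\epsilon)q/K$.

\emph{4) Length of recovery.} Fix $\mathcal K$, and let $W_j$ be the sum of $|x|_{\mathcal K}$ over level $j$. We have $W_h\le n_h$. Suppose that $W_{j+1}$ is finite. Let $E$ be the set of symbols in the lost batches of level $j$, so $|E|\le\alpha n_j$. The other symbols of this level have total length at most $C_0n_j$.

Each nonempty $E'\subseteq E$ has $16|E'|$ edges and at least $14|E'|$ neighbors. Thus at least $12|E'|$ checks meet $E'$ exactly once, and some member of $E'$ lies in $12$ such checks. Removing such members one at a time orders $E$ so that each $x\in E$ \emph{owns} $12$ of its checks, none of which contains a later member of $E$. No check has two owners.

Recover the members of $E$ in this order, each from the cheapest check it owns. Bounding a minimum by an average gives
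\[
|x|_{\mathcal K}\le\frac1{12}\sum_{y\text{ owned by }x}\Big(|y|_{\mathcal K}+\sum_{x'\sim y,\ x'\ne x}|x'|_{\mathcal K}\Big).
\]
Sum this over $x\in E$, and call the finite sum on the left $W_E$. A member of $E$ appears as $x'$ at most $4$ times, since it owns $12$ of its $16$ checks. Any other symbol appears at most $16$ times. Hence
\[
12W_E\le W_{j+1}+4W_E+16C_0n_j .
\]
It follows that $W_j\le3C_0n_j+W_{j+1}/8$, and so $W_0\le4C_0q$.
\end{proof}

\section{Scheme 1: Coded Permutation}\label{sec:one}

We first illustrate the scheme with one missing worker.

\begin{example}
Suppose that each half of the dataset lists every point of $\{0,1\}^m$ once. The halves are then permutations $\pi_1,\pi_2$ of $\{0,1\}^m$, and the desired outputs are $f\circ\pi_1$ and $f\circ\pi_2$. Three workers store $\pi_1$, $\pi_2$ and $\pi_1\pi_2$. If the first or the second worker is missing, the master uses, respectively,
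\begin{align*}
f\circ\pi_1&=\big(f\circ(\pi_1\pi_2)\big)\circ\pi_2^{-1},\\
f\circ\pi_2&=\big(f\circ\pi_1^{-1}\big)\circ(\pi_1\pi_2).
\end{align*}
In each case, two workers rearrange the truth table in turn. Every message has $2^m$ bits, while the missing data has about $m2^m$ bits. No property of $f$ is used.
\end{example}

\subsection{Formal Description of Coded Permutation}

Assume \eqref{eq:assume}, and take the code of Theorem~\ref{thm:word} with $\epsilon/4$ in place of $\epsilon$. Let $Q$ be a multiple of $q$ with
\begin{equation}\label{eq:Q}
m\le Q\le2^{\epsilon m/10}.
\end{equation}
In this section we may take $Q=qm$.

If $T<Q^3$, we store $X$ with an $(N,K)$ Reed--Solomon code whose symbols have $\lceil Tm/K\rceil$ bits, and we download all of it. This tolerates $b$ errors and meets the storage bound. Since $\log T\le0.3m$, its cost is at most $\frac NK(m+1)\le\frac{2N}K(m-\log T)$. From now on, let $T\ge Q^3$. The encoding has three steps.

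\begin{enumerate}
\item \textbf{Sorting.} Let $U=\lceil T/2^{m-1}\rceil$, and let $H$ be the least multiple of $Q^2$ with $H\ge T/U$. Then
\begin{equation}\label{eq:H}
\min\{T,2^{m-2}\}\le H\le2^m .
\end{equation}
Pad the dataset and cut it into $U$ chunks of $H$ samples. Since $T/U\ge Q^3$, padding increases its size by a factor of at most $1+1/m$.

Write each chunk as $Y\circ\pi$, where $Y$ is sorted and $\pi\in S_H$. There are $\binom{2^m+H-1}{H}\le(2e\,2^m/H)^H$ sorted chunks, so $Y$ takes at most $H(m-\log H+3)$ bits. Store the concatenation of the sorted chunks with an $(N,K)$ Reed--Solomon code. The symbols are large enough for such a code, since $T\ge N^3$.

\item \textbf{Factoring.} Arrange the positions of a chunk in $Q$ rows and $H/Q$ columns. Write $\pi=\pi'\pi''\pi'''$, where $\pi'$ and $\pi'''$ preserve every column and $\pi''$ preserves every row. This is the classical three-stage factorization \cite{benes}. It follows by splitting the $Q$-regular bipartite multigraph of source and target columns into $Q$ perfect matchings, and routing each matching through one row.

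Over all chunks, we obtain three \emph{layers}. A layer is a list of elements of $S_B$, where $B=Q$ for the outer layers and $B=H/Q$ for the middle layer. The length of each list is a multiple of $Q$.

\item \textbf{Word encoding.} Divide each layer into \emph{stripes} of $q$ permutations. Encode each stripe with the word code over $S_B$.
\end{enumerate}

An element of $S_B$ takes at most $B\log B$ bits. Each worker therefore stores at most
\begin{equation}\label{eq:storage}
\frac1K\Big(m-\log H+4+\big(1+\tfrac\epsilon4\big)(\log H+\log Q)\Big)
\end{equation}
bits per padded sample. By \eqref{eq:Q} and \eqref{eq:H}, this gives $s\le(1+\epsilon/2)Tm/K$ for large $m$.

To compute $f$, the master downloads and decodes the sorted chunks and forms the vectors $f\circ Y$. By \eqref{eq:H}, this costs at most
\begin{equation}\label{eq:sorted}
\frac{2N}{K}\big((m-\log T)^++6\big)
\end{equation}
bits per sample. It remains to apply the three layers to these vectors in turn.

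In a \emph{call}, the master sends $v\in\{0,1\}^B$ to a worker holding $\sigma\in S_B$, and asks for $v\circ\sigma$ or $v\circ\sigma^{-1}$. Given a set $\mathcal K$ of $K$ workers, the master applies the $i$th permutation of a stripe by making $|x_i|_{\mathcal K}$ successive calls. By \eqref{eq:short}, a stripe of $qB$ entries needs at most $Cq$ calls of $2B$ bits each. The schedule is determined by $\mathcal K$, and announcing $\mathcal K$ takes at most $N^2\le T$ bits.

\subsection{Security Threshold of Coded Permutation}

\begin{theorem}\label{thm:det}
Under \eqref{eq:assume}, coded permutation is deterministic, has $s\le(1+\epsilon)Tm/K$, and satisfies the following for every Boolean function.
\begin{enumerate}
\item Given any $K$ workers known to be honest, it computes the outputs at cost at most $C+\frac{2N}K(m-\log T)^+$.
\item It is $b$-secure with zero error at cost at most $C\binom NK+\frac{2N}K(m-\log T)^+$.
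\end{enumerate}
\end{theorem}
\begin{proof}
The storage bound and the first part were shown above. For the second part, Reed--Solomon decoding recovers the sorted chunks despite $b$ errors. The master then applies the layers once with every set of $K$ workers. It finds $K+b$ workers all of whose $K$-subsets gave the same result, and it outputs that result. Such a set exists because at least $K+b$ workers are honest. Every such set contains $K$ honest workers, so its result is correct.
\end{proof}

\begin{remark}
The master evaluates $f$ on at most $\min\{T,2^m\}+1$ distinct points. If $T\ge2^m$, the workers can instead send Reed--Solomon coded pieces of the truth table, at an additional cost of $O(1)$ per sample.
\end{remark}

\section{Scheme 2: Verified Coded Permutation}\label{sec:two}

We now remove the factor $\binom NK$. The master tests many calls at once and expels a worker that is caught lying. The difficulty is that no other worker knows the permutations being tested, and the master holds no secret about them.

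\subsection{Formal Description of Verified Coded Permutation}

Set $Z=Nqm$, and use the encoding of Section~\ref{sec:one} with $Q=NqZ^9$. Since $Q=O(N^{40}m^9)$, condition \eqref{eq:Q} holds for suitable $c_0$ and $m_0$. The case $T<Q^3$ is handled as before.

Group the stripes of each layer into \emph{segments} of $Z^9$ stripes. Each layer has at least $N$ segments. Index the stripes of a segment by pairs $(a,j)$, with $Z^6$ \emph{rows} $a$ and $Z^3$ \emph{columns} $j$. Identify the row indices, and likewise the column indices, with distinct elements of $\F=\F_{2^Z}$.

Fix a segment and a stored word, and let $\sigma_{a,j}\in S_B$ be the value of that word in stripe $(a,j)$. Identify $[B]$ with a subset of $\{0,1\}^m$. The table of values of $\sigma_{a,j}$ is then a vector in $(\F^m)^B$. For every segment and every stored word, \emph{all} workers additionally store the checksums
\[
\Sigma_{t,j}=\sum_a a^t\sigma_{a,j}
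\]
for $0\le t<Z^3$ and all columns $j$.

There are at most $2Nq/K$ stored words. The checksums thus take at most $2Z^8B/K$ bits per worker for a segment of $qZ^9B$ entries. Over the three layers this adds at most $3/K$ to \eqref{eq:storage}, so $s\le(1+\epsilon)Tm/K$.

The stripes of a segment are processed in parallel. A call now sends vectors $v_{a,j}$ to one worker, which returns vectors $w_{a,j}$. Exchanging the names $v$ and $w$ if the inverse was requested, the claim to be tested is
\begin{equation}\label{eq:claim}
w_{a,j}(i)=v_{a,j}(\sigma_{a,j}(i))\quad\text{for all }a,j,i.
\end{equation}

Let $\hat v_{a,j}$ be the algebraic normal form of $v_{a,j}$, extended by zero to $\{0,1\}^m$. It is a polynomial of degree at most $m$. Let $L_j(z)$ be the Lagrange basis for the column indices, and put $\sigma_a(z)=\sum_jL_j(z)\sigma_{a,j}$. Number the pairs $(a,i)$ by $\langle a,i\rangle\in[Z^6B]$. For $\theta\in\F$ and $u=(u_a)_a$ with $u_a\in(\F^m)^B$, define
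\[
\Phi_\theta(z,u)=\sum_{a,i}\theta^{\langle a,i\rangle}\sum_jL_j(z)\,\hat v_{a,j}(u_a(i)).
\]
The polynomial $P(z)=\Phi_\theta(z,(\sigma_a(z))_a)$ has degree less than $(m+1)Z^3$, and for each column $j$,
\begin{equation}\label{eq:P}
P(j)=\sum_{a,i}\theta^{\langle a,i\rangle}v_{a,j}(\sigma_{a,j}(i)).
\end{equation}

After receiving the reply, the master runs the following test, and rejects if any check fails.
\begin{enumerate}
\item It sends a random $\theta\in\F$. The worker returns a polynomial $p$ of degree less than $(m+1)Z^3$, claimed to be $P$. The master checks that $p(j)=\sum_{a,i}\theta^{\langle a,i\rangle}w_{a,j}(i)$ for all $j$.
\item It sends a random $z\in\F$ to all workers. The worker under test returns $u$, claimed to be $(\sigma_a(z))_a$. The master checks that $p(z)=\Phi_\theta(z,u)$.
\item Every worker sends $\sum_jL_j(z)\Sigma_{t,j}$ for each $t$. The master checks that the majority value equals $\sum_aa^tu_a$.
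\item It picks $Z^4$ independent random rows. For each chosen row $a$, it downloads all shares of the stripes in that row, decodes them, and checks that $u_a=\sigma_a(z)$.
\end{enumerate}

\begin{lemma}\label{lem:test}
The test uses $O(Z^8B)$ bits and never rejects an honest worker. If \eqref{eq:claim} is false, then, conditionally on the past, the test accepts with probability at most $2^{-m}/N$.
\end{lemma}
\begin{proof}
The first three steps use $O(mZ^4)$, $NZ+Z^7Bm$ and $NZ^4Bm$ bits. All shares of one stripe have at most $2NqBm=2ZB$ bits, so the last step uses at most $NZ^5+2Z^8B$ bits.

The majority in step 3 is correct, since $b<N/2$. Any $K$ shares determine a stripe, so the encodings of two different stripes differ at $2b+1$ or more workers. Hence the decoding in step 4 is also correct, and an honest worker passes every check.

Suppose that \eqref{eq:claim} fails in column $j$. The right side of \eqref{eq:P} and the sum checked in step 1 are then different polynomials in $\theta$. Except with probability $Z^6B/2^Z$, passing step 1 therefore forces $p\ne P$. Except with further probability $(m+1)Z^3/2^Z$, we have $p(z)\ne P(z)$, and passing step 2 forces $u_a\ne\sigma_a(z)$ for some $a$.

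Passing step 3 means that $\sum_aa^t(u_a-\sigma_a(z))=0$ for $0\le t<Z^3$. By the invertibility of Vandermonde matrices, more than $Z^3$ rows then have $u_a\ne\sigma_a(z)$. Step 4 misses all of them with probability at most $(1-Z^{-3})^{Z^4}\le e^{-Z}$. Since $B\le2^m$, $m\le Z/3$ and $N\le Z$, these three probabilities sum to at most $2^{-m}/N$ for large $m$.
\end{proof}

The master first decodes the sorted chunks. It then processes the segments of each layer one at a time. For a segment, it announces a set of $K$ workers that have not been expelled, makes the calls of Section~\ref{sec:one}, and tests every reply. If a test rejects, it expels that worker from further calls and restarts the current segment.

\subsection{Security Threshold of Verified Coded Permutation}

\begin{theorem}\label{thm:main}
For every $\epsilon,\kappa\in(0,1)$ there are $C$, $m_0$ and $c_0>0$ such that the following holds under \eqref{eq:assume}. Verified coded permutation has $s\le(1+\epsilon)Tm/K$, and it is secure against $b=(N-K)/2$ Byzantine workers with error probability at most $2^{-m}$. For every Boolean function $f$,
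\[
D(f)\le C+\frac{2N}K(m-\log T)^+ .
\]
In particular, $D(f)\le C$ whenever $T\ge2^m$.
\end{theorem}
\begin{proof}
The storage was bounded above. The output is correct unless a false reply is accepted. Until that happens, each false reply expels a Byzantine worker. Thus the first accepted false reply must be among the first $b$ false replies. By Lemma~\ref{lem:test}, the error probability is at most $b\,2^{-m}/N$.

One run of a segment has at most $Cq$ calls. Each uses $O(Z^9B)$ bits including its test, so a run costs $O(1)$ per entry of the segment. Only Byzantine workers are expelled, so every execution has at most $b$ restarts. A layer has at least $N$ segments of equal size, and hence the restarts at most double this bound. Adding \eqref{eq:sorted} completes the proof.
\end{proof}

\section{Outer Bounds}

The first bound applies to every encoding. It is proved in Appendix~\ref{app:general}.

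\begin{theorem}\label{thm:general}
For every $\delta\in(0,1)$ there is $c=c(\delta)>0$ such that the following holds for every $\tau\in[0,1)$ and all $m\ge m_1(\delta,\tau)$. Suppose that
\begin{gather*}
\delta K\le b\le(1-\delta)K-1,\qquad T\le2^{\tau m},\\
s\le\big(1+c(1-\tau)\big)Tm/K .
\end{gather*}
Then every $b$-secure scheme has $D(f)\ge c(1-\tau)m$ for all but a $2^{-Tm}$ fraction of the Boolean functions $f$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this locates the dataset size at which computing on coded data becomes cheaper, in order of magnitude, than moving it.

\begin{corollary}
Fix $K,b$ with $\delta K\le b\le(1-\delta)K-1$, and fix $\tau>0$ and $\epsilon\in(0,1)$. Let $T=\lfloor2^{\tau m}\rfloor$, and let $D^*$ be the least value of $\max_fD(f)$ over all $b$-secure schemes with $s\le(1+\epsilon)Tm/K$. If $\tau\ge1$, then $D^*=O(1)$ as $m\to\infty$. If $\tau<1$ and $\epsilon\le c(\delta)(1-\tau)$, then for large $m$,
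\[
c(\delta)(1-\tau)m\le D^*\le7(1-\tau)m .
\]
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:general}, noting that $N<3K$.
\end{proof}

The second bound shows that a large dataset does not help a linear code. It covers codes over binary extension fields with the usual embedding of bits, including codes that mix different bit positions. It is proved in Appendix~\ref{app:linear}.

\begin{theorem}\label{thm:linear}
For large $m$, all but a $2^{-m}$ fraction of the Boolean functions $f$ have the following property. For every $T$, every $b$-secure scheme whose encoding functions are $\F_2$-linear and satisfy $Ns\le\rho Tm$, where $1\le\rho\le b/4$, has
\[
D(f)\ge\frac m{10}\,2^{-18\rho N/b}-2 .
\]
\end{theorem}

Thus, for $b=\Omega(N)$, a linear encoding needs storage overhead $\rho=\Omega(\min\{b,\log m\})$ to have constant cost. For $T\ge2^m$, Theorem~\ref{thm:main} attains constant cost with $\rho=(1+\epsilon)N/K$.

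Both proofs start from the following standard observation. For $I\subseteq[T]$, put $\chi_I(X)=(-1)^{\sum_{k\in I}f(X_k)}$.

\begin{lemma}\label{lem:rect}
Consider a $b$-secure scheme, a set $\mathcal S$ of at least $N-b$ workers, a nonempty set $\Omega'$ of datasets, and $I\subseteq[T]$. There are functions $\phi_n:\{0,1\}^s\to\{0,1\}$ such that
\[
\Big|\sum_{X\in\Omega'}\chi_I(X)\prod_{n\in\mathcal S}\phi_n(g_n(X))\Big|\ge\frac{|\Omega'|}3\,2^{-TD(f)} .
\]
\end{lemma}
\begin{proof}
Let the workers outside $\mathcal S$ send only zeros. Fix the master's coins so that it is correct on at least $2/3$ of $\Omega'$. Its output then predicts $\chi_I$ with correlation at least $1/3$ on $\Omega'$. The received bits determine the execution, so there are at most $2^{TD(f)}$ transcripts. The prediction is constant on each transcript. A dataset produces a given transcript exactly when, for each $n\in\mathcal S$, the share $g_n(X)$ is consistent with the replies of worker $n$. Take the transcript that contributes most to the correlation.
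\end{proof}

\section{Application to Sparse Matrices}

The condition $T\ge2^m$ is natural when the samples are indices. Let $A$ be a binary matrix with $2^m$ columns, $d$ ones in each row, and $T\ge2^m$ ones in total. The adjacency matrix of a $d$-regular graph on $2^m$ vertices is an example. Take as the dataset the column indices of the ones, listed row by row.

A vector $v\in\{0,1\}^{2^m}$ is a Boolean function of an index. Its values on the dataset, combined in groups of $d$, give $Av$ over $\F_2$, over the integers, or over the Boolean semiring. The workers in our schemes never use $f$, so $v$ need not be broadcast.

Under \eqref{eq:assume}, Theorem~\ref{thm:main} therefore computes $Av$ against $(N-K)/2$ Byzantine workers with $O(1)$ bits of communication per nonzero entry. Each worker stores a $(1+\epsilon)/K$ fraction of the $Tm$-bit \emph{sparse} representation. By comparison, fetching the index list costs $m$ bits per nonzero entry, and a code that adds row blocks of $A$ must include each block in at least $2b+1$ shares.

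\section{Concluding Remarks and Future Directions}

With interaction and a dataset at least as large as the domain, every Boolean function can be evaluated at the security threshold of an MDS code, with nearly minimum storage and constant communication per sample. The degree, sparsity and weight of the function play no role. In the ranges of Theorems~\ref{thm:general} and~\ref{thm:linear}, this is impossible for exponentially smaller datasets and for $\F_2$-linear encodings.

Several questions remain. We do not know whether one round suffices for large datasets, or whether a deterministic scheme can have a constant independent of $N$. Theorem~\ref{thm:general} splits the responding workers into two groups, neither of which knows the dataset, and so it does not cover $b\ge N/3$. Finally, our constants are very large. A practical scheme would need much shorter recovery words as $\epsilon\to0$, together with efficient local computation.

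\appendices
\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We find two groups that together contain $N-b$ workers, and many samples that neither group can guess. We then show that the parity of a random function on these samples has small discrepancy.

Put $\Delta=(1-\tau)m$, so that $T/2^m\le2^{-\Delta}$. Set
\begin{gather*}
r=\lceil3/\delta\rceil+1,\qquad \alpha=\frac1{6r^2},\\
\lambda=\frac{\Delta}{192r^4},\qquad c=\frac1{6144r^4}.
\end{gather*}
Let $\Omega$ be the set of datasets with distinct samples. We also write $X$ for the set of samples of $X\in\Omega$. For large $m$ we have $|\Omega|\ge2^{(m-1)T}$, and hence
\begin{equation}\label{eq:slack}
2^{sK}\le2^{(1+\Delta/(16r^2))T}\,|\Omega| .
\end{equation}

\subsection{Samples Known to a Group}

The \emph{view} of a group $\mathcal A$ of workers is the tuple of its shares. Call $W\subseteq\{0,1\}^m$ \emph{heavy} for a view if $|W|\ge\alpha T$ and a uniformly random $X\in\Omega$ with that view contains $W$ with probability at least $2^{-\lambda T}$. Each $X$ has $2^T$ subsets, so a view has at most $2^{(\lambda+1)T}$ heavy sets.

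For each $X\in\Omega$, fix a maximal family of disjoint subsets of $X$ that are heavy for its view. Let $\Kn_{\mathcal A}(X)$ be their union. This set has two properties.
\begin{enumerate}
\item[(a)] No subset of $X\setminus\Kn_{\mathcal A}(X)$ is heavy for the view of $\mathcal A$.
\item[(b)] The view determines a list of at most $\Lambda=2^{\Delta T/(16r^2)}$ sets that includes every subset of $\Kn_{\mathcal A}(X)$.
\end{enumerate}
Property (a) is maximality. For (b), the set $\Kn_{\mathcal A}(X)$ is a union of at most $1/\alpha$ heavy sets and has at most $2^T$ subsets. This gives at most $2^{(\lambda+3)T/\alpha}\le2^{2\lambda T/\alpha}=\Lambda$ possibilities. A string that is not the view of any $X\in\Omega$ is given the empty list.

The next lemma says that a code of nearly minimum storage cannot keep many samples known in a redundant way.

\begin{lemma}\label{lem:lw}
Let $\mathcal U$ be a set of at most $K$ workers, partitioned into cells $\mathcal C_1,\dots,\mathcal C_{r'}$ with $2\le r'\le r$. The fraction of $X\in\Omega$ with
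\[
\Big|\bigcap_i\Kn_{\mathcal U\setminus\mathcal C_i}(X)\Big|\ge\frac T{2r}
\]
is at most $2r\,2^{(1-\Delta/(8r^2))T}$.
\end{lemma}
\begin{proof}
Let $w=\lceil T/(2r)\rceil$. For each such $X$, choose a $w$-element subset $W$ of the intersection, and call it the witness. For any $w$-element set $W$, let $\mu_{i,W}$ be the fraction of all strings in $\{0,1\}^{s|\mathcal U\setminus\mathcal C_i|}$ whose list includes $W$, and let $\mu_W=\max_i\mu_{i,W}$. By (b), $\sum_W\mu_W\le r\Lambda$.

At most $r\Lambda2^{w\Delta/2}$ sets have $\mu_W>2^{-w\Delta/2}$. Each is contained in at most a fraction $(T/2^m)^w\le2^{-w\Delta}$ of the datasets. Witnesses of this kind account for at most a fraction $r\Lambda2^{-w\Delta/2}$ of $\Omega$.

For the other witnesses we use the Loomis--Whitney inequality \cite{lw}. It states that the density of a subset of a product of $r'$ finite sets, raised to the power $r'-1$, is at most the product of the densities of its $r'$ projections that omit one factor. Thus the views of $\mathcal U$ that can have witness $W$ have density at most $\mu_W^{1+1/r}$ in $\{0,1\}^{s|\mathcal U|}$. Summing over the remaining $W$ gives density at most $r\Lambda2^{-w\Delta/(2r)}$.

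Extend $\mathcal U$ to a set of $K$ workers. By Lemma~\ref{lem:singleton}, their shares determine $X$, so these witnesses account for at most $2^{sK}r\Lambda2^{-w\Delta/(2r)}$ datasets. The lemma follows from \eqref{eq:slack} and $w\ge T/(2r)$.
\end{proof}

\subsection{Choosing the Two Groups}

Let $e=\min\{b,\lfloor(K-b)/2\rfloor\}$. The hypothesis gives $K-b\ge2$, and hence $e\ge\max\{1,\delta K/3\}$. Choose disjoint sets of workers $\mathcal V$ and $\mathcal V'$ of sizes $K$ and $b+e$. Partition each into at most $r-1$ cells of size at most $e$. Both sets have more than $e$ workers, so each has at least two cells.

Apply Lemma~\ref{lem:lw} to $\mathcal V$, and to $\mathcal V'\cup\mathcal C$ for every cell $\mathcal C$ of $\mathcal V$. These are at most $r$ sets, and each has at most $K$ workers because $b+2e\le K$. For large $m$, at least half of the datasets in $\Omega$ are exceptional for none of them. In such a dataset, at least $T/2$ samples lie in none of the intersections of Lemma~\ref{lem:lw}.

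Take one of these samples $x$. There is a cell $\mathcal C$ of $\mathcal V$ such that $x\notin\Kn_{\mathcal A}(X)$ for $\mathcal A=\mathcal V\setminus\mathcal C$. There is then a cell $\mathcal C'$ of $\mathcal V'\cup\mathcal C$ such that $x\notin\Kn_{\mathcal A'}(X)$ for $\mathcal A'=(\mathcal V'\cup\mathcal C)\setminus\mathcal C'$. The two groups together contain at least $K+b=N-b$ workers.

There are at most $r^2$ possible pairs of groups and $2^T$ sets of positions. By the pigeonhole principle, we can fix $\mathcal A$, $\mathcal A'$, $I\subseteq[T]$ and $\Omega'\subseteq\Omega$ with
\begin{equation}\label{eq:dense}
|I|\ge\frac T{2r^2}=3\alpha T,\qquad|\Omega'|\ge\frac{2^{-T}}{2r^2}\,|\Omega|,
\end{equation}
such that, for every $X\in\Omega'$, the set $X_I=\{X_k:k\in I\}$ is disjoint from $\Kn_{\mathcal A}(X)\cup\Kn_{\mathcal A'}(X)$. None of these choices depends on $f$.

\subsection{The Spectral Bound}

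Give $\Omega$ the uniform probability measure. Let $\mathsf P$ and $\mathsf P'$ be the conditional expectation operators given the views of $\mathcal A$ and $\mathcal A'$. Each is both an orthogonal projection and a stochastic matrix. Let $\mathsf M$ be multiplication by $\chi_I\mathbf 1_{\Omega'}$.

Apply Lemma~\ref{lem:rect} with $\mathcal S=\mathcal A\cup\mathcal A'$. The product in that lemma has the form $\phi\phi'$, where $\mathsf P\phi=\phi$, $\mathsf P'\phi'=\phi'$, and both functions have norm at most $1$. By \eqref{eq:dense},
\begin{equation}\label{eq:lower}
\|\mathsf P\mathsf M\mathsf P'\|\ge|\langle\phi,\mathsf M\phi'\rangle|\ge\frac{2^{-T(D(f)+1)}}{6r^2}.
\end{equation}

Let $p$ be the least even integer with $p\ge8m/\lambda$. It depends only on $\delta$ and $\tau$, so $2p+4\le\lambda/4$ for large $m$. We have
\[
\|\mathsf P\mathsf M\mathsf P'\|^{2p}\le\operatorname{tr}(\mathsf P\mathsf M\mathsf P'\mathsf M)^p .
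\]
Expand the trace as a sum over sequences $X^1,\dots,X^{2p}$, and average over a uniformly random $f$. The product of the entries of $\mathsf M$ has mean $1$ if all $X^j$ lie in $\Omega'$ and every point lies in an even number of the sets $X^j_I$. Otherwise its mean is $0$. Call a sequence of the first kind \emph{even}. Bounding the last transition probability by $1$ gives
\[
\E_f\|\mathsf P\mathsf M\mathsf P'\|^{2p}\le|\Omega|\max_{X^1}\Pr[\text{the walk is even}],
\]
where the walk starts at $X^1$ and moves alternately by $\mathsf P$ and $\mathsf P'$.

Call step $j\ge2$ \emph{repetitive} if $X^j\in\Omega'$ and the set $W=X^j_I\cap\bigcup_{i<j}X^i_I$ has at least $|I|/3$ points. In an even walk, at least half of the $2p|I|$ occurrences of points repeat an earlier occurrence. If there are $k$ repetitive steps, then $p|I|\le k|I|+(2p-k)|I|/3$, and so $k\ge p/2$.

Given the past, $X^j$ is uniform among the datasets that share with $X^{j-1}$ the view of the current group. At a repetitive step, $|W|\ge\alpha T$, and $W$ is not heavy for this view by (a). The past leaves at most $2^{2pT}$ candidates for $W$. Hence a step is repetitive with conditional probability at most $2^{(2p-\lambda)T}$. A union bound over the positions of $p/2$ repetitive steps gives
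\begin{align*}
\E_f\|\mathsf P\mathsf M\mathsf P'\|^{2p}&\le2^{Tm}\,2^{2p}\,2^{(2p-\lambda)Tp/2}\\
&\le2^{Tm-3\lambda Tp/8}\le2^{-\lambda Tp/4}.
\end{align*}

By Markov's inequality, $\|\mathsf P\mathsf M\mathsf P'\|\le2^{-\lambda T/16}$ for all but a fraction $2^{-\lambda Tp/8}\le2^{-Tm}$ of the functions. For these functions and large $m$, \eqref{eq:lower} yields
\[
D(f)\ge\frac\lambda{16}-1-\log(6r^2)\ge\frac\lambda{32}=c(1-\tau)m .
\]
This proves Theorem~\ref{thm:general}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

For a real function $F$ on a binary vector space, write $\partial_hF(x)=F(x)F(x+h)$.

\emph{1) The functions.} Let $f$ be random, and let $h_1,\dots,h_d\in\F_2^m$ be linearly independent, with $1\le d\le\log m$. The function $\partial_{h_1}\cdots\partial_{h_d}(-1)^f$ is constant on each of the $2^{m-d}$ cosets of their span, and its values on these cosets are independent uniform signs. By Hoeffding's inequality,
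\begin{equation}\label{eq:bias}
\big|\E_x\,\partial_{h_1}\cdots\partial_{h_d}(-1)^{f}(x)\big|\le2^{-m/4}
\end{equation}
fails with probability at most $2\exp(-2^{m/2}/(2m))$. A union bound shows that all but a $2^{-m}$ fraction of the functions satisfy \eqref{eq:bias} for every such tuple. Fix such an $f$.

\emph{2) The groups.} Let $e=\lfloor b/(4\rho)\rfloor\ge b/(8\rho)$. Partition the workers into $t=\lceil N/e\rceil\le9\rho N/b$ groups of size at most $e$. If $t>\log m$, the claimed bound is negative, so assume $t\le\log m$.

Let $V_i\subseteq(\F_2^m)^T$ be the common kernel of the encoding functions of group $i$. Its codimension is at most $es$. Write $V_i|_J$ for its projection onto the samples in $J\subseteq[T]$. Choose a maximal set $J_i$ with $\dim V_i|_{J_i}\le m|J_i|/2$. The codimension bound gives $|J_i|\le2es/m$. Maximality and subadditivity of dimension give
\begin{equation}\label{eq:spread}
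\dim V_i|_J\ge m|J|/2\quad\text{for all }J\subseteq[T]\setminus J_i .
\end{equation}

For a position $k$, count the workers in the groups $i$ with $k\in J_i$. The average of this count over $k$ is at most $2Nes/(Tm)\le b/2$, so it is at most $b$ for at least half of the positions. Among these positions, there is a set $I$ with $|I|\ge T/2^{t+1}$ on which the set of groups $\{i:k\in J_i\}$ is constant.

Discard those groups, and number the others $1,\dots,d$. They contain at least $N-b$ workers, and \eqref{eq:spread} holds for each of them and every $J\subseteq I$. By Lemma~\ref{lem:rect}, there are $\{0,1\}$-valued functions $\psi_i$, invariant under translation by $V_i$, such that
\begin{equation}\label{eq:corr}
\big|\E_X\,\chi_I\psi_1\cdots\psi_d\big|\ge2^{-TD(f)}/3 ,
\end{equation}
where $X$ is uniform over all datasets.

\emph{3) The correlation.} If $|\psi|\le1$ and $\psi$ is invariant under a subspace $V$, the Cauchy--Schwarz inequality gives $|\E F\psi|^2\le\E_{h\in V}\E\,\partial_hF$. Applying this to each group in turn, with Jensen's inequality, gives
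\begin{equation}\label{eq:box}
\big|\E_X\,\chi_I\psi_1\cdots\psi_d\big|^{2^d}\le\E_{h_1,\dots,h_d}\E_X\,\partial_{h_1}\cdots\partial_{h_d}\chi_I ,
\end{equation}
where the $h_i\in V_i$ are independent and uniform. The inner expectation factors over the samples in $I$. Call $k\in I$ \emph{degenerate} if the components $h_{1,k},\dots,h_{d,k}$ are linearly dependent. By \eqref{eq:bias}, every other $k$ contributes a factor of absolute value at most $2^{-m/4}$.

Fix $J\subseteq I$, and choose a nontrivial linear relation for each $k\in J$. There are at most $2^{t|J|}$ choices. Each relation determines the last component that it involves from the earlier ones. Revealing $h_1,\dots,h_d$ in order and using \eqref{eq:spread}, we see that all the chosen relations hold with probability at most $2^{-m|J|/2}$. Summing over the possible sets $J$ of degenerate positions bounds \eqref{eq:box} by
\[
\big(2^{t-m/2}+2^{-m/4}\big)^{|I|}\le2^{-m|I|/5}
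\]
for large $m$. Together with \eqref{eq:corr}, this gives
\[
TD(f)+\log3\ge\frac{m|I|}{5\cdot2^t}\ge\frac{Tm}{10\cdot4^t}.
\]
Theorem~\ref{thm:linear} follows from $t\le9\rho N/b$.\hfill$\square$

\end{document}
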